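# Sparsest Solutions of Grid-Discretized TV Problems With Ideal Sampling: Hardness Thresholds and an Approximation Scheme

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the reconstruction of a 1D signal from $M$ point samples, with total-variation regularization of its $k$th derivative ($k\ge2$) and spline knots restricted to a uniform grid. This problem can have many solutions, and we ask how hard it is to find one with the fewest knots. For $k=2$ and free knots, a linear-time algorithm is known. On a grid, we prove that the task is NP-hard for every $k\ge 2$, even for equispaced samples with a fixed number $q$ of grid steps per sampling interval ($q\ge3$ if $k=2$, and $q\ge k+2$ otherwise). For $k=2$, equispaced samples on the grid, and integer fitted values, we classify every $q$. The task is polynomial for $q\le2$, NP-hard but pseudo-polynomial for $q=3,4$, and strongly NP-hard for $q\ge5$. On the positive side, for fixed $k$ and $\epsilon$ and arbitrary rational sampling points, we compute in polynomial time a solution with at most $1+\epsilon$ times the minimal number of knots. In the NP-hard equispaced cases above, the dependence on $\epsilon$ is optimal under the exponential time hypothesis.**

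***Index Terms*— Inverse problems, total variation, sparsity, B-splines, computational complexity.**

## I. Introduction

Sparsity-promoting regularization is meant to select, among the signals that explain a set of measurements, one that has a short description. In the continuous domain, generalized total variation (gTV) plays this role, and the short description is a spline with few knots [2], [3]. However, gTV is only a convex surrogate for the number of knots. When there are several solutions, they have the same gTV but can have very different numbers of knots.

### A. Grid-Based Reconstruction

Throughout this paper, the measurements are point values (ideal sampling) and the regularization operator is $\mathrm D^k$ with $k\ge2$. Given points $t_0<\dots<t_{M-1}$, data $\mathbf y\in\mathbb R^M$, and $\lambda>0$, the problem is

$$\min_s\ \sum_{m=0}^{M-1}(s(t_m)-y_m)^2+\lambda\|\mathrm D^k s\|_{\mathcal M}.\tag{1}$$

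Building on [4], Debarre, Fageot, Gupta, and Unser [1] restrict (1) to splines with knots in $h\mathbb Z$. In the B-spline basis, this gives

$$\min_{\mathbf c}\ \|\mathbf{Hc}-\mathbf y\|_2^2+\lambda\|\mathbf{Lc}\|_1,\tag{2}$$

where $\|\mathbf{Lc}\|_0$ is the number of knots. All solutions of (2) share the same fitted values $\mathbf f=\mathbf{Hc}$ [1, Lemma 1]. The algorithm of [1] first computes $\mathbf f$, and then applies the simplex method to

$$\min_{\mathbf c}\ \|\mathbf{Lc}\|_1\quad\text{s.t.}\quad\mathbf{Hc}=\mathbf f.\tag{3}$$

Its output is an extreme point of the solution set, which has at most $M-k$ knots [1, Th. 2].

### B. Sparsest Solutions

Other solutions may have fewer knots than this output. We therefore ask whether the simplex step can be replaced by an efficient procedure that returns a *sparsest* solution of (3).

For $k=2$, the continuous-domain version of this question has a positive answer: given the fitted values, a sparsest solution is found in linear time [5]. One might expect a finite grid to make the task easier. We show that the grid makes it NP-hard.

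### C. Our Approach: Counting Coincidences

A solution with fewer than $M-k$ knots satisfies a banded linear system that has more equations than unknowns. On a grid, this requires an arithmetic coincidence.

Take $k=2$ and equispaced samples on the grid, with $q$ grid steps per sampling interval. Saving a knot then amounts to driving a recurrence $u_j=z_j-\rho_ju_{j-1}$ exactly to zero, with each $\rho_j$ chosen in

$$R=\Big\{\frac{i}{q-i}:1\le i\le q-1\Big\}.\tag{4}$$

The multiplicative group generated by $R$ has rank zero for $q\le2$, rank one for $q=3,4$, and rank at least two for $q\ge5$. These three cases give three levels of complexity.

The same coincidences also help. Wherever a solution has few knots, their amplitudes are determined by nearby data. This leads to our approximation scheme.

### D. Related Works

The closest work is [5], which was extended to Lipschitz constraints in [6]. Both papers treat piecewise-linear splines with free knots. Our Lemma 2 is a grid counterpart of the analysis in [5]. The effect of fine grids on the support is studied in [7] for deconvolution, and the convergence of grid-based splines is studied in [8] for Fourier measurements. We are not aware of earlier work on the complexity of finding a sparsest solution of (3).

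Finding a sparsest solution of a general linear system is NP-hard [9]. That result does not apply here, because for fixed $k$ and $q$ our matrix depends only on $M$. For banded regression problems, the scheme of [10] approximates the residual error at a prescribed sparsity, whereas we keep the cost exactly optimal and approximate the sparsity.

Our hardness results concern the worst case in exact arithmetic. For Lebesgue-almost every $\mathbf y$, the active columns of all lasso solutions span the same space [11], so all extreme points are equally sparse. The hard instances lie in the exceptional set, which we show to contain hard instances with small integer data.

We borrow three classical ideas: packing several equations into the digits of one number [12], reachability in pushdown systems [13], and cutting an instance into windows [14].

### E. Outline and Contributions

- In Section II, we reformulate the problem. For $k=2$ and samples off the grid, we give an instance whose extreme points have every sparsity from $2$ to $M-2$.
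- In Section III, we prove NP-completeness for every order $k\ge2$, with equispaced samples and any fixed $q$ above an explicit bound.
- In Section IV, we classify all $q$ for $k=2$ and equispaced samples on the grid.
- In Section V, we give an approximation scheme for every fixed order and arbitrary rational sampling points. We also prove a matching conditional lower bound in the setting of Section III.

## II. The Sparsest-Solution Problem

### A. Definitions

Let $M>k$, $n=M-k$, $\mathcal G=h\mathbb Z\cap(t_0,t_{M-1})$, and $N=\#\mathcal G$. A knot outside $(t_0,t_{M-1})$ affects the samples only through a polynomial of degree less than $k$, so no solution has such a knot. The candidates are thus

$$s(t)=p(t)+\sum_{x\in\mathcal G}a_x\frac{(t-x)_+^{k-1}}{(k-1)!},\qquad\deg p<k,$$

with $\|\mathrm D^ks\|_{\mathcal M}=\|\mathbf a\|_1$.

Let $B_0,\dots,B_{n-1}$ be the normalized B-splines of order $k$ whose knots are the *sampling points*. They are not the grid B-splines used in (2). We call $[t_m,t_{m+1}]$ a *cell* and use the following facts [15].

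- $B_j$ is of class $C^{k-2}$, positive on $(t_j,t_{j+k})$, and zero elsewhere.
- $\sum_jB_j\le1$, with equality on $[t_{k-1},t_n]$.
- The B-splines that are nonzero on a cell are linearly independent on it.
- (Schoenberg–Whitney.) For $x_i<\dots<x_l$, the matrix $(B_j(x_{j'}))_{i\le j,j'\le l}$ is invertible if and only if its diagonal is positive.

The vector $\mathbf b(x)=(B_j(x))_j\in\mathbb R^n$ is the *atom* at $x$. We identify $\mathbf w\in\mathbb R^n$ with the spline $w(x)=\langle\mathbf w,\mathbf b(x)\rangle$.

Divided differences eliminate the polynomial $p$. Define $\mathbf z=\boldsymbol\Delta\mathbf f$ by $z_j=(k-1)!\,(t_{j+k}-t_j)\,[t_j,\dots,t_{j+k}]\mathbf f$. Problem (3) becomes

$$\mathcal S(\mathbf z)=\arg\min\Big\{\|\mathbf a\|_1:\sum_{x\in\mathcal G}a_x\mathbf b(x)=\mathbf z\Big\}.\tag{5}$$

We assume that (5) is feasible, as it is for fitted values, and we study

$$K^*(\mathbf z)=\min_{\mathbf a\in\mathcal S(\mathbf z)}\|\mathbf a\|_0 .$$

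Inputs are rational numbers written in binary, the grid is listed explicitly, and $k$ is fixed.

**Definition 1** (Regular Setting)**.** *The* regular setting with oversampling factor $q\in\mathbb N$ *is the case $t_m=m$ and $h=1/q$.*

In this setting, $\mathbf z$ is the vector of $k$th finite differences of $\mathbf f$. Every $\mathbf z$ is feasible, by the Schoenberg–Whitney theorem at the points $1,\dots,n$.

### B. Solutions and Extreme Points

Let $\boldsymbol\eta$ solve the dual of (5), which maximizes $\langle\boldsymbol\eta,\mathbf z\rangle$ subject to $|\eta|\le1$ on $\mathcal G$. We say that $\mathbf a$ is *admissible* if $a_x\eta(x)=|a_x|$ for all $x$. A feasible vector is a solution if and only if it is admissible. A solution is an extreme point if and only if the atoms on its support are linearly independent. Dual solutions and basic solutions of linear programs can be computed in polynomial time [16].

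**Remark 1.** Problems (2) and (5) are polynomially equivalent. In one direction, $\mathbf f$ is obtained by convex quadratic programming [17]. In the other, given $\mathbf f$ and $\lambda$, set $\mathbf y=\mathbf f+\frac\lambda2\boldsymbol\Delta^T\boldsymbol\eta$. Any candidate with sample vector $\mathbf s$ satisfies $\lambda\|\mathbf a\|_1\ge2\langle\mathbf y-\mathbf f,\mathbf s\rangle$. Its cost is therefore at least $\|\mathbf s-\mathbf f\|_2^2+\|\mathbf y\|_2^2-\|\mathbf f\|_2^2$, with equality on $\mathcal S(\mathbf z)$. Hence the fitted values of $\mathbf y$ are $\mathbf f$.

An extreme point can be far from sparsest.

**Proposition 1.** *For $k=2$ and every $M\ge4$, there is an instance, with samples off the grid, whose solution set has extreme points of every sparsity from $2$ to $M-2$.*

*Proof.* Take $h=1$, $t_0=1/4$, $t_m=2m-3/2$ for $1\le m\le M-2$, and $t_{M-1}=t_{M-2}+1/4$. In the canonical basis of $\mathbb R^n$, the atoms are

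$$\mathbf b_j^-=\tfrac14(3\mathbf e_j+\mathbf e_{j+1}),\qquad\mathbf b_j^+=\tfrac14(\mathbf e_j+3\mathbf e_{j+1}),\qquad0\le j\le n-2.$$

Let $\mathbf z=\mathbf e_0$. The vector $\eta_j=2(-1)^j$ is dual feasible, so the cost is at least $2$. We have

$$\mathbf e_j=\tfrac43\mathbf b_j^--\tfrac13\mathbf e_{j+1},\qquad\mathbf e_j=\tfrac32\mathbf b_j^--\tfrac12\mathbf b_j^+ .$$

Apply the first identity $\ell$ times, with $0\le\ell\le n-2$, and then the second once. The result has cost $2$ and uses the $\ell+2$ independent atoms $\mathbf b_0^-,\dots,\mathbf b_\ell^-,\mathbf b_\ell^+$. □

### C. Splines With Minimal Support

The next lemma, a consequence of classical zero counting, underlies both the hardness proof and the approximation scheme.

**Lemma 1.** *Let $w=\sum_{j=i}^lw_jB_j\ne0$ vanish on a finite set $S$. Assume that $w$ is* minimal, *meaning that no nonzero spline vanishing on $S$ has its coefficients supported in a proper subinterval of $[i,l]$. Let $\Omega=(t_i,t_{l+k})$. Then:*

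1. *no $k-1$ consecutive coefficients among $w_i,\dots,w_l$ vanish;*
2. *the zeros of $w$ in $\Omega$ are exactly the points of $S\cap\Omega$, and there are $l-i$ of them;*
3. *the vectors $(B_j(x))_{i\le j\le l}$, for $x\in S\cap\Omega$, are linearly independent.*

We prove Lemma 1 in Appendix A.

## III. Hardness for Every Order

Let $q_0(2)=3$, and let $q_0(k)=k+2$ for $k\ge3$. We show that it is hard to decide whether the bound $M-k$ can be improved by even one knot.

**Theorem 1.** *Fix $k\ge2$ and $q\ge q_0(k)$. In the regular setting, deciding whether $K^*(\mathbf z)<M-k$ is NP-complete.*

We reduce from Exact Cover, which is NP-complete [12]. Given a family $\mathcal T$ of subsets of $\{0,\dots,J-1\}$, it asks whether the system

$$\sum_{i\in T}\xi_i=1\qquad(T\in\mathcal T)\tag{6}$$

has a solution in $\{0,1\}^J$. We say that real numbers are *$H$-independent* if they satisfy no nontrivial linear relation with integer coefficients of modulus less than $H$.

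**Proposition 2.** *Consider the regular setting with fixed $k\ge2$ and $q\ge q_0(k)$. From* (6), *one can compute in polynomial time integers $n=O(J)$ and $H\ge2$ and vectors $\mathbf v_0,\dots,\mathbf v_r\in\mathbb Z^n$ with the following property. If $\gamma_1,\dots,\gamma_r\in[-q,q]$ and $1,\gamma_1,\dots,\gamma_r$ are $H$-independent, then*

$$\mathbf z=\mathbf v_0+\sum_{i=1}^r\gamma_i\mathbf v_i\tag{7}$$

*has positive entries, and $K^*(\mathbf z)<n$ if and only if* (6) *is solvable. For $k=2$, the entries of the $\mathbf v_i$ are bounded by a polynomial in $n$ and $r$.*

The construction is in Appendix B.

*Proof of Theorem 1.* The problem is in NP: given a support, linear programming checks whether it carries a solution of (5). For hardness, apply Proposition 2 with $\gamma_i=H^{-i}$. These numbers are $H$-independent together with $1$, because the last nonzero coefficient of an integer relation must be divisible by $H$. The vector (7) has polynomial bit length. □

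## IV. Piecewise-Linear Splines

The proof of Theorem 1 uses data with many digits. For $k=2$, we now determine when this is necessary.

### A. The Three Regimes

**Theorem 2.** *Let $k=2$. Consider the regular setting with fixed $q$ and integer fitted values $\mathbf f$.*

1. *If $q\le2$, a sparsest solution can be computed in polynomial time.*
2. *If $q\in\{3,4\}$, deciding whether $K^*<M-2$ is NP-complete, but a sparsest solution can be computed in time polynomial in $M$ and $\|\mathbf f\|_\infty$.*
3. *If $q\ge5$, deciding whether $K^*<M-2$ is NP-complete even when $\|\mathbf f\|_\infty$ is bounded by a fixed polynomial in $M$.*

The multiresolution algorithm of [1] halves the grid step repeatedly. If it starts from the sampling grid, its first three refinements ($q=2,4,8$) fall into the three cases in turn.

Part 3 also holds for Problem (2), with $\lambda=2$ and polynomially bounded integer $\mathbf y$. Indeed, our instances have $\mathbf z>0$, so Remark 1 applies with $\boldsymbol\eta=(1,\dots,1)$.

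### B. Reduction to a Recurrence

**Definition 2** (Chains and Runs)**.** *A* chain *is a finite sequence of steps. Step $j$ has a datum $z_j>0$ and a finite set $R_j$ of positive ratios. A* run *is an interval of steps $[i,l]$ for which one can choose $\rho_j\in R_j$ so that the numbers*

$$u_i=z_i,\qquad u_j=z_j-\rho_ju_{j-1}\quad(i<j\le l)\tag{8}$$

*satisfy $u_j>0$ for $j<l$ and $u_l=0$. A chain is* plain *if every $R_j$ is the set $R$ in* (4).

Given $\mathbf z\in\mathbb R^n$, each maximal interval on which $z_j$ has a constant nonzero sign defines a plain chain with data $|z_j|$. The runs of these chains are the *runs of $\mathbf z$*.

**Lemma 2.** *For $k=2$ in the regular setting, $K^*(\mathbf z)$ equals $\|\mathbf z\|_0$ minus the largest number of pairwise disjoint runs of $\mathbf z$. A sparsest solution can be read off from these runs and their ratios.*

We prove Lemma 2 in Appendix C. With free knots, every positive ratio is available, so any two neighboring entries of equal sign form a run. This explains why the problem of [5] is easy.

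### C. Simulating Large Numbers With Small Ones

To prove part 3 of Theorem 2, we must realize the data (7) using small integers. We do so in two stages. Let $\alpha=q-1=\max R$. A chain is *scaled* if each ratio set has the form $g_j\alpha R$ with $g_j\in R$. The smallest ratio of step $j$ is then $g_j$, which we can prescribe. Below, $O(\cdot)$ hides constants that depend on $q$.

**Lemma 3.** *Let $q\ge3$. Consider a scaled chain whose data lie in $\frac1{q!}\mathbb Z$ and are at most an integer $V$. One can compute in polynomial time a plain chain, five times as long, with data in $\frac1{q!}\mathbb Z$ of size $O(V)$, that has a run if and only if the scaled chain has one.*

**Lemma 4.** *Let $q\ge5$, and let $r\ge1$ and $H\ge2$ be integers. There are rationals $\gamma_1,\dots,\gamma_r\in(0,q]$, with $1,\gamma_1,\dots,\gamma_r$ $H$-independent, and an integer $\Lambda=O(r\log H)$, $\Lambda\ge r$, with the following property. Consider a plain chain of length $n$ in which each datum is given as*

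$$z=d_0+\sum_{i=1}^rd_i\gamma_i,\qquad d_i\in\mathbb Z,\qquad|d_0|+q\sum_{i\ge1}|d_i|\le V.\tag{9}$$

*In time polynomial in $n$, $\Lambda$, and $\log V$, one can compute a scaled chain of length $\Lambda n$, with data in $\frac1{q!}\mathbb Z$ of size $O(\Lambda V)$, that has a run if and only if the plain chain has one.*

The proofs are in Appendices D and E. Lemma 4 is where $q\ge5$ is needed. With two multiplicatively independent ratios, a long product of ratios can stay bounded above and below while its $p$-adic valuation grows.

### D. Proof of the Classification

*Proof of Theorem 2.* Once the runs are known, a largest disjoint family is found greedily, by always taking the available run that ends first. By Lemma 2, it thus suffices to find the runs and their ratios.

1) For $q\le2$, the set $R$ has at most one element. We evaluate (8) from each starting index.

2) NP-completeness is given by Theorem 1. For the algorithm, note that $R=\{1/2,2\}$ or $R=\{1/3,1,3\}$, so $R\subset\{1/\alpha,1,\alpha\}$. With $s_j=(-1)^ju_j$, the recurrence reads

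$$s_j=(-1)^jz_j+\rho_js_{j-1}.$$

Keep $j$ and $\lfloor s_j\rfloor$ in a control state. Store the fractional part of $s_j$ on a stack as a finite base-$\alpha$ expansion, with the most significant digit on top and no trailing zeros. The arithmetic operations act as follows.

- Multiplication by $\alpha$ pops a digit (zero if the stack is empty) into the integer part.
- Division by $\alpha$ pushes the remainder of the integer part modulo $\alpha$, unless this digit is zero and the stack is empty.
- Addition of an integer changes only the control state.

The sign of $s_j$, including whether it vanishes, is determined by $\lfloor s_j\rfloor$ and by whether the stack is empty. Along a run, $|s_j|\le\|\mathbf z\|_\infty\le4\|\mathbf f\|_\infty$.

Whether $[i,l]$ is a run is therefore a reachability question in a pushdown system with $O(M(1+\|\mathbf f\|_\infty))$ control states. Such questions are decidable in time polynomial in the size of the system [13]. The ratios are recovered by fixing them one at a time and repeating the test.

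3) Apply Proposition 2 with the numbers $\gamma_i$ of Lemma 4. By Lemma 2, the system (6) is solvable if and only if the plain chain (7) has a run. Its data have the form (9), with $V$ polynomial in $n$ and $r$.

Lemmas 4 and 3 turn it into an equivalent plain chain of length $5\Lambda n$ with data of size $O(\Lambda V)$. We multiply these data by $q!$, which does not affect runs, and sum them twice to obtain $\mathbf f$. Then $M=5\Lambda n+2$, the vector $\mathbf f$ is integer and polynomially bounded in $M$, and Lemma 2 completes the reduction. □

## V. Approximating the Sparsest Solution

We now return to any order $k\ge2$ and arbitrary sampling points.

### A. Local Rigidity

Fix $\epsilon\in(0,1]$ and let $W=k-1+\lceil2(k-1)/\epsilon\rceil$. If $M-1<W$, we solve the problem exactly by trying all supports of size at most $n$. Otherwise, we divide $[t_0,t_{M-1})$ into consecutive half-open *windows* $Q_1,\dots,Q_I$, where $Q_i$ consists of $W_i$ cells and $W\le W_i<2W$.

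A set $S\subset\mathcal G\cap Q_i$ is *thin* if $\#S\le W_i-k$. There are $W_i-k+1$ B-splines supported in the closure of $Q_i$, so a nonzero combination of them vanishes on $S$. Choose a minimal one, with index interval $[j_1,j_2]$, and put $c=t_{j_2+k}$ and $\Omega=(t_{j_1},c)$.

By Lemma 1, the equations

$$\sum_{x\in S\cap\Omega}a_xB_j(x)=z_j\qquad(j_1\le j\le j_2)\tag{10}$$

have at most one solution. If they have one, we call $(i,S)$ a *node*, with *cut* $c$ and *state* $\boldsymbol\sigma\in\mathbb R^n$ given by

$$\sigma_j=z_j\quad(j\le j_2),\qquad\sigma_j=\sum_{x\in S\cap\Omega}a_xB_j(x)\quad(j>j_2).$$

Let $\mathbf a$ be any feasible vector whose support in $Q_i$ is $S$. Then $\mathbf a$ satisfies (10), and

$$\sum_{x<c}a_x\mathbf b(x)=\boldsymbol\sigma.\tag{11}$$

Indeed, for $j\le j_2$ the spline $B_j$ vanishes on $[c,\infty)$, while for $j>j_2$ it vanishes to the left of $\Omega$. Thus a thin support in one window determines the total contribution of all the knots to the left of the cut.

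### B. The Approximation Scheme

**Algorithm 1**

1. Compute a dual solution $\boldsymbol\eta$ of (5).
2. List all nodes. Add a source $(0,\emptyset)$ with cut $t_0$ and state $\mathbf 0$, and a sink $(I+1,\emptyset)$ with cut $t_{M-1}$ and state $\mathbf z$.
3. For nodes $(i,S)$ and $(i',S')$ with $i<i'$, cuts $c,c'$, and states $\boldsymbol\sigma,\boldsymbol\sigma'$, set
$$\mathcal A=\Big(S\cup S'\cup\bigcup_{i<l<i'}(\mathcal G\cap Q_l)\Big)\cap[c,c').$$
Test by linear programming whether an admissible vector supported in $\mathcal A$ satisfies $\sum_xa_x\mathbf b(x)=\boldsymbol\sigma'-\boldsymbol\sigma$. If so, compute one with independent atoms, and create an arc whose length is its number of nonzero entries.
4. Return the sum of these vectors along a shortest path from the source to the sink.

**Theorem 3.** *Fix $k\ge2$.*

1. *For arbitrary rational sampling points and $\epsilon\in(0,1]$, Algorithm 1 returns $\mathbf a\in\mathcal S(\mathbf z)$ with $\|\mathbf a\|_0\le(1+\epsilon)K^*(\mathbf z)$. Its running time is $(N+1)^{O(1/\epsilon)}$ times a polynomial in the input size.*
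2. *In the regular setting with fixed $q$, the running time is $2^{O(1/\epsilon)}$ times a polynomial in the input size.*
3. *In the regular setting with fixed $q\ge q_0(k)$, no algorithm achieves this guarantee in time $2^{o(1/\epsilon)}$ times a polynomial, unless the exponential time hypothesis fails.*

The proof is in Appendix F. The output is an exact minimizer of (3), so Algorithm 1 can take the place of the simplex step without changing the cost or the fitted values.

## VI. Conclusion

For ideal sampling and the operator $\mathrm D^k$, $k\ge2$, we have shown that selecting a sparsest solution on a grid is NP-hard, and that it admits a polynomial-time approximation scheme for each fixed order. For piecewise-linear splines with equispaced samples on the grid, the complexity changes at $q=3$ and again at $q=5$ (unless P = NP), although the problem with free knots is solvable in linear time.

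For $k\ge3$, we have not settled the factors $2\le q\le k+1$, nor whether hardness persists for polynomially bounded data. Other differential operators and other measurement types are not covered.

## Appendix

### A. Proof of Lemma 1

Minimality gives $w_iw_l\ne0$. It also implies that $w$ is, up to scaling, the only spline with indices in $[i,l]$ that vanishes on $S$. Otherwise, a linear combination of two such splines would eliminate the coefficient of $B_i$. Hence the vectors in item 3 have rank $l-i$.

Suppose that $k-1$ consecutive coefficients vanish. The terms to their left and those to their right form two nonzero splines that are never nonzero at the same point. Each of them then vanishes on $S$, which contradicts minimality. This proves item 1. By local linear independence, $w$ does not vanish identically on any cell of $\overline\Omega$.

Let $Z$ be the number of zeros of $w$ in $\Omega$. Between two consecutive zeros, counting the endpoints of $\Omega$, the derivative $w'$ takes both signs. It therefore has at least $Z+1$ sign changes. Each further differentiation of a continuous, compactly supported piecewise polynomial adds at least one sign change. Thus $w^{(k-1)}$ has at least $Z+k-1$ of them.

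Since $w^{(k-1)}$ is constant on each of $l-i+k$ cells, we get $Z\le l-i$. Together with the rank, this gives $l-i\le\#(S\cap\Omega)\le Z\le l-i$, which proves items 2 and 3. □

### B. Proof of Proposition 2

*1) One block.* Let $d=k-1$ if $k\ge3$, and $d=2$ if $k=2$. On the interval $(k-1,d+1)$, only $B_0,\dots,B_d$ are nonzero. Since $q\ge q_0(k)$, this interval contains the following $d+2$ grid points:

$$\begin{aligned}k\ge3:&\quad x_i=k-1+ih\quad(1\le i\le k+1),\\k=2:&\quad(x_1,x_2,x_3,x_4)=(2-2h,\,2-h,\,2+h,\,2+2h).\end{aligned}$$

Let $X^0$ be this set without $x_2,x_4$, and let $X^1$ be this set without $x_1,x_3$. Each has $d$ points. We record three properties.

**(a)** Apply the Schoenberg–Whitney theorem to $B_0,\dots,B_{d-1}$ and to $B_1,\dots,B_d$. For $\xi\in\{0,1\}$, it shows that the vectors of $\mathbb R^{d+1}$ whose splines vanish on $X^\xi$ are the multiples of one rational vector $\mathbf p^\xi$, with first entry $1$ and last entry $\mu_\xi\ne0$. Put $\mu=\mu_0\mu_1$. For $k=2$, the sets $X^0$ and $X^1$ are mirror images, so $\mu=1$.

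**(b)** There is a positive integer vector $\mathbf g\in\mathbb Z^{d+1}$ that is a combination, with all coefficients at least $1$, of the atoms of $X^0$, and also of the atoms of $X^1$.

To see this, note that the $d+2$ atoms satisfy a relation with nonzero rational coefficients of alternating signs. For $k\ge3$, it is the divided difference of order $k$. For $k=2$, its coefficients are $(1,-2,2,-1)$. Move the terms of $x_2$ and $x_4$ to the other side, add large multiples of the atoms of $x_5,\dots,x_{d+2}$ to both sides, and rescale.

**(c)** If $\theta_0\theta_1\ne0$, the spline $\theta_0p^0+\theta_1p^1$ is nonzero at $x_1,x_2,x_3$ and has a zero in $(x_1,x_3)$.

Indeed, the zeros of $p^\xi$ in $(k-1,d+1)$ are exactly the points of $X^\xi$, and all are sign changes. For $k\ge3$, this holds because $p^\xi$ is a nonzero polynomial of degree at most $d$ there. For $k=2$, it is a nonzero affine function on each of two cells. It follows that $p^0(x_2)\ne0$ and that $p^1$ has opposite signs at $x_1$ and $x_3$.

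*2) The subspace.* Let $n=2dJ+1$. For $0\le\ell<2J$, *block* $\ell$ is the translate of the above construction by $\ell d$. It uses the indices $\ell d,\dots,\ell d+d$, so consecutive blocks share one index. All its points lie in $[k-1,n]$. We group the blocks into $J$ consecutive pairs.

Define $\boldsymbol\omega^0,\boldsymbol\omega^1\in\mathbb Q^{2d+1}$ on a pair as follows. The vector $\boldsymbol\omega^0$ equals $\mathbf p^0$ on the first block and $\mu_0\mathbf p^1$ on the second. The vector $\boldsymbol\omega^1$ equals $\mathbf p^1$ on the first block and $\mu_1\mathbf p^0$ on the second. They are linearly independent, and both begin with $1$ and end with $\mu$.

Let $\mathcal W\subset\mathbb R^n$ be the space of vectors whose restriction to pair $i$ is

$$\mu^i\big((\tau-\xi_i)\boldsymbol\omega^0+\xi_i\boldsymbol\omega^1\big),\qquad0\le i<J,\tag{12}$$

for some real $\tau,\xi_0,\dots,\xi_{J-1}$ with $\sum_{i\in T}\xi_i=\tau$ for all $T\in\mathcal T$.

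This space is cut out by two kinds of equations. First, each pair lies in the span of $\boldsymbol\omega^0$ and $\boldsymbol\omega^1$, which is a fixed finite system for each pair. The shared indices then enforce (12), with $\tau=w_0$ and with $\mu^i\xi_i$ equal to a fixed linear form in the entries of pair $i$. Second, there is one equation for each $T$. Clearing denominators gives integer vectors $\mathbf v_1,\dots,\mathbf v_r$ of polynomial bit length that span $\mathcal W^\perp$. For $k=2$, their entries are bounded by a constant, because $\mu=1$.

*3) The candidate supports.* For $\boldsymbol\xi\in\{0,1\}^J$, let $S_{\boldsymbol\xi}$ consist of $X^{\xi_i}$ in the first block and $X^{1-\xi_i}$ in the second block of each pair $i$. It has $n-1$ points. By (a), a spline that vanishes on $S_{\boldsymbol\xi}$ is determined by its first coefficient. It is thus a multiple of the vector $\mathbf w^{\boldsymbol\xi}$ given by (12) with $\tau=1$. Hence the atoms of $S_{\boldsymbol\xi}$ form a basis of $(\mathbf w^{\boldsymbol\xi})^\perp$.

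The numbers $B_j(x)$, $x\in\mathcal G$, lie in $[0,1]$ and have the common denominator $D=(k-1)!\,q^{k-1}$. Put $H_0=n!\,D^n$. By Cramer's rule, any $\mathbf v\perp\mathbf w^{\boldsymbol\xi}$ has coefficients of modulus at most $A\|\mathbf v\|_1$ in this basis, with $A=H_0$.

For $k=2$, we may instead take for $A$ a positive integer that depends only on $q$. In this case, $S_{\boldsymbol\xi}$ has exactly one point $x$ between the peaks of $B_j$ and $B_{j+1}$. The spline $\sum_{j'\le j}w^{\boldsymbol\xi}_{j'}B_{j'}$ vanishes at all other points of $S_{\boldsymbol\xi}$, so the coefficient $a_x$ of $\mathbf v$ satisfies

$$a_x\,w^{\boldsymbol\xi}_jB_j(x)=\sum_{j'\le j}w^{\boldsymbol\xi}_{j'}v_{j'}.$$

Here $B_j(x)\ge1/q$, and the entries of $\mathbf w^{\boldsymbol\xi}$ belong to a fixed finite set of nonzero numbers.

Finally, let $P=1+qA\sum_{i\ge1}\|\mathbf v_i\|_1$. Let $\mathbf v_0$ be $P$ times the sum of the translates of $\mathbf g$ over all blocks, and let $H=1+H_0\max_{0\le i\le r}\|\mathbf v_i\|_1$. The vector (7) has positive entries, and the claimed size bounds hold.

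*4) A solution of* (6) *gives a sparse solution.* If $\boldsymbol\xi$ solves (6), then $\mathbf w^{\boldsymbol\xi}\in\mathcal W$. Therefore $\mathbf v_1,\dots,\mathbf v_r$ are combinations of the atoms of $S_{\boldsymbol\xi}$. By (b), so is $\mathbf v_0$, with coefficients at least $P$. By the choice of $P$, the vector $\mathbf z$ is a positive combination of these $n-1$ atoms.

Since $\sum_jB_j=1$ on $[k-1,n]$, this combination has cost $\sum_jz_j$. Since $\sum_jB_j\le1$ everywhere, no feasible vector costs less. Hence $K^*(\mathbf z)<n$.

*5) A sparse solution gives a solution of* (6). Suppose that a feasible vector has support $S$ with $\#S<n$. Choose a minimal spline $w$ that vanishes on $S$. By Lemma 1 and Cramer's rule, we may scale $\mathbf w$ to an integer vector with entries of modulus at most $H_0$. We have

$$0=\langle\mathbf w,\mathbf z\rangle=\langle\mathbf w,\mathbf v_0\rangle+\sum_{i\ge1}\gamma_i\langle\mathbf w,\mathbf v_i\rangle .$$

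By $H$-independence, all these inner products vanish. Thus $\mathbf w\in\mathcal W$, with some parameters $\tau,\xi_i$.

Suppose that $\xi_i\notin\{0,\tau\}$ for some $i$, and apply (c) to the first block of pair $i$. It gives a zero of $w$ between the translates of $x_1$ and $x_3$ that differs from the translate of $x_2$. This zero lies in the interval $\Omega$ of Lemma 1, since $w$ is nonzero on both sides of it. By item 2 of that lemma, it is a grid point.

For $k\ge3$, there is no such grid point. For $k=2$, it must be the middle sampling point of the block. The corresponding coefficient of $w$ then vanishes, which contradicts item 1. Hence every $\xi_i$ lies in $\{0,\tau\}$. As $\mathbf w\ne\mathbf 0$, we have $\tau\ne0$, and $(\xi_i/\tau)_i$ solves (6). □

### C. Proof of Lemma 2

Every feasible $\mathbf a$ satisfies

$$\|\mathbf z\|_1\le\sum_x|a_x|\sum_jB_j(x)\le\|\mathbf a\|_1 .$$

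Equality is attained by placing the amplitude $z_j$ at the peak of each $B_j$. Hence a feasible vector is a solution if and only if all its knots lie between the first and last peaks, and $a_x\ne0$ has the sign of $z_j$ whenever $B_j(x)>0$.

Given a solution, form a multigraph on $\{j:z_j\ne0\}$. A knot at the peak of $B_j$ is a loop at $j$. A knot strictly between the peaks of $B_{j-1}$ and $B_j$ is an edge between $j-1$ and $j$. A component with $\ell$ vertices contains at least $\ell-1$ knots, with equality only if it is a simple path. In that case $\ell\ge2$, since $z_j\neq0$.

A knot at relative position $i/q$ between two peaks contributes $u_{j-1}=|a_x|(1-i/q)$ to $|z_{j-1}|$ and $\rho_ju_{j-1}$ to $|z_j|$, where $\rho_j=i/(q-i)$. The equations of a simple path are therefore exactly those of a run. This proves the lower bound on $K^*$.

Conversely, given disjoint runs, we realize each as such a path and place a knot at the peak of every remaining $B_j$ with $z_j\ne0$. This gives a solution with the stated number of knots. □

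### D. Proof of Lemma 3

We use that $R\subset[1/\alpha,\alpha]$ and that distinct elements of $R$ differ by at least $1/q$. Let $E=4q^5$ and $U_i=E^{5-i}V$ for $1\le i\le4$. Replace each step, with datum $z$ and ratio set $g\alpha R$, by a *group* of five plain steps with data

$$z'_1=U_1,\quad z'_2=U_2+\alpha U_1,\quad z'_3=U_3+gU_2,\quad z'_4=U_4+\alpha U_3,\quad z'_5=z+U_4/\alpha .$$

Note that $z'_{i+1}\le qU_i$ and $z'_5\le U_4$. For $i\in\{2,3,4\}$, call $u_i$ *overloaded* if $u_i\ge U_{i-1}/(2q)$. In that case, for every ratio,

$$u_{i+1}\le qU_i-U_{i-1}/(2q^2)<0 .$$

Consider a run that enters a group with value $u_0\in[0,U_4]$, where $u_0=0$ if the run starts at the first step of the group. Put $\delta=\rho_1u_0\le qU_4$. We claim that the next three ratios are $(\rho_2^*,\rho_3^*,\rho_4^*)=(\alpha,g,\alpha)$. These ratios give

$$u_1=U_1-\delta,\quad u_2=U_2+\alpha\delta,\quad u_3=U_3-g\alpha\delta,\quad u_4=U_4+g\alpha^2\delta,$$

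all of which are positive. At a first deviation $\rho_i\ne\rho_i^*$, we have

$$u_i=U_i+(\rho_i^*-\rho_i)U_{i-1}-\rho_i(u_{i-1}-U_{i-1}).$$

The last term has modulus at most $q^4U_4\le U_{i-1}/(4q)$, and $U_i\le U_{i-1}/(4q)$. A ratio that is too large thus makes $u_i$ negative, and one that is too small makes $u_i$ overloaded. This proves the claim.

Since $u_4\ge U_4$, any $\rho_5>1/\alpha$ gives $u_5\le z-U_4/q<0$. Hence $\rho_5=1/\alpha$ and

$$u_5=z-g\alpha\rho_1u_0,$$

which is exactly the original step. In particular, a run that enters a group cannot end at one of its first four steps.

It remains to exclude runs that start inside a group. A run that starts at step $2$, $3$, or $4$ starts overloaded. A run that starts at step $5$ must enter the next group with $u_0\ge U_4/\alpha$, and leaves it with a value at most $V-U_4/\alpha^2<0$. The runs of the two chains therefore correspond to each other. □

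### E. Proof of Lemma 4

*1) The numbers $\gamma_i$.* Let $\beta=(q-2)/2$, so that $\beta^{\pm1}\in R$ and $1<\beta<\alpha$. Since $q\ge5$, the numerator of $\beta$ in lowest terms has a prime factor $p$. This prime divides $q-2$, so it does not divide $\alpha$.

Let $s=2\lceil\log_2H\rceil$ and $\Lambda=2rs+1$. Put $\Gamma_1=1$. For $2\le l\le rs+1$, put $\Gamma_l=\beta\Gamma_{l-1}$ if $\Gamma_{l-1}\le1$, and $\Gamma_l=\Gamma_{l-1}/\alpha$ otherwise. Extend the sequence by $\Gamma_{\Lambda+1-l}=\Gamma_l$. Then

$$\Gamma_l\in(1/\alpha,\beta],\qquad\Gamma_\Lambda=1,\qquad g_l:=\Gamma_l/\Gamma_{l-1}\in R .$$

In the first half of the sequence, at least one of any two consecutive factors is $\beta$. Set $l_i=1+is$ and $\gamma_i=1/\Gamma_{l_i}$ for $0\le i\le r$. Then $\gamma_0=1$ and

$$\operatorname{ord}_p\gamma_i\le\operatorname{ord}_p\gamma_{i-1}-\log_2H .$$

In a combination of these numbers with integer coefficients of modulus less than $H$, the last nonzero term has strictly smaller valuation than all the others. The combination is therefore nonzero, which proves $H$-independence.

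*2) The replacement.* Let $E=4q^5$. For $1\le l\le\Lambda-1$, put

$$T_l=(\Lambda-1-l)E^2V+EV,\qquad U_l=\lceil\Gamma_lT_l\rceil,$$

and put $U_\Lambda=0$. Given a step with datum (9), set $e_{l_i}=d_i$ for $1\le i\le r$, $e_\Lambda=d_0$, and $e_l=0$ otherwise. Replace this step by a group of $\Lambda$ scaled steps.

- Step $1$ has datum $U_1$ and ratio set $R$, which corresponds to $g_1=1/\alpha$.
- Step $l\ge2$ has datum $U_l+g_lU_{l-1}+e_l$ and ratio set $g_l\alpha R$.

These data lie in $\frac1{q!}\mathbb Z$ and have size $O(\Lambda V)$.

Let a tilde denote division by $\Gamma_l$, and write the ratio at step $l\ge2$ as $\kappa_lg_l$ with $\kappa_l\in\alpha R$. The recurrence becomes

$$\tilde u_l=\tilde U_l+\tilde U_{l-1}+\tilde e_l-\kappa_l\tilde u_{l-1}.\tag{13}$$

We have $T_l\le\tilde U_l\le T_l+q$ and $\tilde U_l-\tilde U_{l+1}\ge3V$ for $l<\Lambda$, and $\sum_l|\tilde e_l|\le V$. In particular, the new data are positive, and the last one lies in $[(E-1)V,2EV]$. Moreover, either $\kappa_l=1$ or

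$$\kappa_l\ge\frac{2(q-1)}{q-2}>2+\frac2q .\tag{14}$$

*3) The ratios are forced.* Consider a run that enters the group with value $u_0\in[0,2EV]$, where again $u_0=0$ if it starts there. Put $\delta=\rho_1u_0\le2qEV$. As long as $\kappa_2=\dots=\kappa_l=1$, equation (13) gives

$$\tilde u_l=\tilde U_l+(-1)^l\delta+\sum_{l'\le l}(-1)^{l-l'}\tilde e_{l'}.\tag{15}$$

For odd $l<\Lambda$, we have $\tilde U_l\ge E^2V$ and $\tilde u_l\ge\tilde U_l-3qEV$. For even $l$, we have $\tilde U_l\ge EV$ and $\tilde u_l\ge\tilde U_l-V$. In both cases,

$$\tilde u_l\ge(1-3q/E)\,\tilde U_l>0 .$$

If $\kappa_{l+1}\ne1$, then (13) and (14) yield

$$\tilde u_{l+1}\le\big(2-(2+2/q)(1-3q/E)\big)\tilde U_l<0 .$$

Hence all $\kappa_l$ equal $1$, and the run cannot end before step $\Lambda$. Since $\Lambda$ and all $l_i$ are odd, (15) gives

$$u_\Lambda=d_0+\sum_{i\ge1}d_i\gamma_i-\rho_1u_0=z-\rho_1u_0,$$

which is exactly the original step.

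*4) No run starts inside a group.* Suppose that a run starts at step $l$ with $2\le l\le\Lambda-1$. Then $\tilde u_l=\tilde U_l+\tilde U_{l-1}+\tilde e_l$, and (13) gives

$$\tilde u_{l+1}\le\tilde U_{l+1}-\tilde U_{l-1}+2V<0 .$$

A run that starts at step $\Lambda$ must enter the next group with $u_0\ge(E-1)V$, and leaves it with a value at most $V-(E-1)V/\alpha<0$. The runs of the two chains therefore correspond to each other. □

### F. Proof of Theorem 3

*1) Correctness.* Along any path from the source to the sink, the differences $\boldsymbol\sigma'-\boldsymbol\sigma$ add up to $\mathbf z$. A sum of admissible vectors is admissible. The output is thus a solution of (5), and its number of knots is at most the length of the path.

Let $\mathbf a^*$ be a sparsest solution, with support $S^*$. Consider the source, the nodes $(i,S^*\cap Q_i)$ for all windows in which $S^*$ is thin, and the sink, in this order. By (11), the restriction of $\mathbf a^*$ to $[c,c')$ is feasible for the linear program between two consecutive nodes. These nodes therefore form a path.

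The length of an arc is at most the rank of the atoms of $\mathcal A$. At most $W_l+k-1$ B-splines are nonzero on $Q_l$, so this rank is at most

$$\#\big((S\cup S')\cap[c,c')\big)+\sum_{i<l<i'}(W_l+k-1).$$

In each intermediate window, $S^*$ is not thin, so $\#(S^*\cap Q_l)\ge W_l-k+1$. By the choice of $W$,

$$W_l+k-1\le\Big(1+\frac{2(k-1)}{W-k+1}\Big)\#(S^*\cap Q_l)\le(1+\epsilon)\,\#(S^*\cap Q_l).$$

Each arc thus has length at most $(1+\epsilon)\,\#(S^*\cap[c,c'))$. The intervals $[c,c')$ are disjoint, so the path has length at most $(1+\epsilon)K^*$.

*2) Running time.* There are at most $M(N+1)^{2W}+2$ nodes. In the regular setting, a window contains fewer than $2Wq$ grid points, so there are at most $M2^{2Wq}+2$ nodes. Each node and each arc is computed in polynomial time by linear algebra and linear programming, and $W=O(1/\epsilon)$. The exhaustive search used when $M-1<W$ obeys the same bounds.

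*3) Lower bound.* Under the exponential time hypothesis, 3-SAT with $v$ variables and $m$ clauses cannot be solved in time $2^{o(v+m)}$ [18]. The standard reduction to (6) uses $J=2v+4m$ unknowns. Each variable gives the equation $x+\bar x=1$. Each clause $x\vee y\vee z$ gives

$$\bar x+\zeta_1+\zeta_2=1,\qquad y+\zeta_2+\zeta_3=1,\qquad\bar z+\zeta_3+\zeta_4=1,$$

with four new unknowns $\zeta_i$.

The proof of Theorem 1 then produces an instance of polynomial size with $n=O(v+m)$. For $\epsilon=1/n$, we have $(1+\epsilon)(n-1)<n$, so a $(1+\epsilon)$-approximation decides whether $K^*<n$. A running time of $2^{o(1/\epsilon)}$ times a polynomial would contradict the hypothesis. □
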